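\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\usepackage{mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Sharp Risk of Head Tuning on a Hidden Markov Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
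Head tuning of an autoregressive language model can be idealized as minimum-norm regression of $d$-dimensional tokens on $p$-dimensional representations, along $n$ steps of a Gaussian hidden Markov model (HMM). The samples are dependent, their covariance does not factor into a temporal and a spatial part, and the residuals are correlated with the design. We determine the risk of this estimator for an arbitrary stable transition matrix. Our theorem applies to all jointly Gaussian designs and labels whose covariance is bounded and, for the design, non-degenerate. Per output coordinate, we approximate the variance to order $1/n$, and the bias and total risk to order $1/\sqrt{nd}+1/n$, uniformly in the ridge penalty down to and including zero. The rate is optimal for the variance and, when $d\le n$, for the total risk. The risk formula for independent samples, previously proposed for this model, turns out to be correct when $d=o(n)$ and false in general when $d$ is proportional to $n$. We also compute the expected error on the next token of the training sequence. In a solvable example, the interpolator is nearly optimal on that token and worse than the zero predictor on a new sequence.
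\end{abstract}

\section{Introduction}

A common way to adapt a large language model is to freeze it and fit a linear head on its representations. The effect of the representation size $p$ on the error of the head is well understood when the $n$ training examples are independent. Text does not supply independent examples: consecutive tokens are correlated, and the label at one position is the input at the next.

\citet{luo2024} proposed a linear Gaussian HMM as a tractable model of this situation. Their main result (their Theorem~2) states that, for $p>n$, the bias and variance of the minimum-norm head follow the formulas that \citet{hastie2022} obtained for independent samples. The stated errors are $C(\|B\|_\Fr+1)n^{-1/4}$ for the bias, where $B$ is the population coefficient matrix, and $C(n^{-1/4}+1)$ for the variance. The second bound does not tend to zero. Moreover, the argument uses random matrix estimates that require independent rows, together with the identity $\E[Y\mid X]=XB$. An HMM generally has neither property.

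This paper computes the risk with the dependence taken into account. Our contributions are the following.
\begin{itemize}
\item Theorems~\ref{thm:under}--\ref{thm:ridge} give deterministic equivalents for the mean, bias and variance of the ridgeless and ridge estimators. The design and the labels are jointly Gaussian, and only eigenvalue bounds are placed on their covariance. For fixed $d$ the errors are of order $n^{-1/2}$ for the bias and $n^{-1}$ for the variance. Proposition~\ref{prop:sharp} gives matching lower bounds for the variance and the total risk.
\item Theorem~\ref{thm:spec} expresses the answer through the spectral density of the HMM. It shows that the formula of \citet{luo2024} for the total risk is correct up to $O(d/n)$ per output coordinate. Section~\ref{sec:ex} shows that it fails by a constant when $d=p$.
\item Theorem~\ref{thm:next} gives the expected error when the test token continues the training sequence.
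\end{itemize}

\subsection*{Related Work}

\paragraph{Double descent.}
The phenomenon was named by \citet{belkin2019}. For independent samples, \citet{hastie2022} proved non-asymptotic approximations of the ridgeless risk and noted that their rate is not optimal. \citet{cheng2024} obtained dimension-free bounds. For a positive penalty in the proportional regime they essentially reach $n^{-1}$ for the variance and $n^{-1/2}$ for the bias, and they identify these as the optimal rates. See also \citet{misiakiewicz2024}. For Gaussian data we attain these rates at zero penalty and without independence.

\paragraph{Dependent samples.}
\citet{nakakita2022} bounded the risk of interpolation for time series and observed that interpolation implicitly decorrelates the samples. Exact asymptotics for separable designs $X=T_1ZT_2$, with $Z$ having independent entries, are due to \citet{atanasov2024} and \citet{moniri2024}. The former also treat correlated test points, and the latter allow non-Gaussian $Z$.

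The closest results beyond separability are two recent papers. \citet{huang2026} treat sums of separable Gaussian designs with simultaneously diagonalizable factors and a slowly vanishing penalty. They allow singular covariances, which we do not. \citet{lahiry2026} treat a fixed positive penalty and a diagonal transition matrix with finitely many distinct eigenvalues. They name endogenous lagged covariates and richer cross-sectional dynamics as features outside their model. All of these works take the noise to be independent of the design. When it is not, \citet{mikusheva2024} showed that least squares with many regressors can be inconsistent, and computed its bias for $p<n$ under feedback in finitely many directions. We need neither a common eigenbasis nor independent noise, and we know of no earlier exact risk formula in this generality.

\paragraph{Random matrix tools.}
Our fixed-point system is a matrix Dyson equation \citep{helton2007,ajanki2019}, and we prove its stability in the metric of \citet{thompson1963}. Combining Gaussian integration by parts with a Poincar\'e inequality is standard \citep{pastur2011}. Lemma~\ref{lem:cross} is a special case of the crossing estimate of \citet{bandeira2023}, and we include their argument. Second-order Stein identities were used in regression by \citet{bellec2021}. Circulant approximation of high-dimensional time series appears in \citet{liu2015}. Our main step is identity~\eqref{eq:key}, which writes the estimation error as a Gaussian divergence plus a small remainder, whatever the correlation between labels and design.

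\section{Formulations and Notation}

\paragraph{Data distribution.}
Tokens are row vectors in $\R^d$. As in \citet{luo2024},
\[
z_0\sim N(0,I_d),\qquad z_t=z_{t-1}A+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma_\varepsilon^2I_d).
\]

\paragraph{Model setting.}
For a frozen matrix $W\in\R^{d\times p}$, the representations and labels are
\[
x_t=z_tW+u_t,\quad u_t\sim N(0,I_p),\qquad\qquad y_t=z_tA+\xi_t .
\]
The variables $z_0,\varepsilon_t,u_t$ are independent. We allow two kinds of labels. Either $\xi_t\sim N(0,\sigma_\xi^2I_d)$ is independent noise, or $\xi_t=\varepsilon_{t+1}$, so that $y_t=z_{t+1}$ is the actual next token. We call the HMM \emph{$L$-stable} if $\|W\|,\sigma_\varepsilon,\sigma_\xi\le L$ and $\|A^k\|\le L(1-1/L)^k$ for all $k\ge0$. The matrix $A$ need not be diagonalizable.

Let $X\in\R^{n\times p}$ and $Y\in\R^{n\times d}$ have rows $x_t$ and $y_t$ for $0\le t<n$. The fitted head is
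\[
\hB=(X^TX+n\lambda I)^{-1}X^TY\quad(\lambda>0),\qquad\qquad \hB=X^+Y\quad(\lambda=0).
\]

\paragraph{Notation.}
Put $\gamma=p/n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_*$, and $\langle T,T'\rangle=\Tr(T^TT')$. For $J\succeq0$ let $\|T\|_J^2=\Tr(T^TJT)$. For a random scalar, vector or matrix $U$, let $\|U\|_{L^q}=(\E\|U\|_\Fr^q)^{1/q}$, and let $\Cov(U)$ be the covariance matrix of all its entries. A semicolon denotes vertical stacking. We write $\Gamma_{st}=\E[(x_s,y_s)^T(x_t,y_t)]$.

Under the stationary law of the HMM, $\Sigma_x$ is the covariance of $x_t$, the population coefficient is $B=\Sigma_x^{-1}\E[x_t^Ty_t]$, and $\Sigma_\epsilon$ is the covariance of $y_t-x_tB$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on the number $M\ge2$ below, and on $L$ for statements about the HMM. We assume $n\ge C$ throughout.

\paragraph{Remark.}
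The residual $y_t-x_tB$ is independent of $x_t$ in the stationary regime. It is not independent of $x_s$ for $s\ne t$, because neighbouring representations carry information about $z_t$. This holds for both kinds of labels, and it is why the usual bias--variance decomposition has to be changed.

\section{Analysis}

We first define the risk and its deterministic equivalent. We then treat $p<n$ and $p>n$ in turn, and finally use the time-series structure.

\subsection{Foundational Preparation}

For an independent test point of covariance $\Sigma$, the excess risk is $R=\|\hB-B\|_\Sigma^2$. Conditionally on the design,
\[
\E[R\mid X]=B_X+V_X,\qquad B_X=\big\|\E[\hB\mid X]-B\big\|_\Sigma^2,\qquad
V_X=\E\big[\|\hB-\E[\hB\mid X]\|_\Sigma^2\,\big|\,X\big].
\]
Put $Y^\parallel=\E[Y\mid X]$ and $Y^\perp=Y-Y^\parallel$. For Gaussian data, $Y^\parallel$ is a linear function of the whole matrix $X$, and $Y^\perp$ is independent of $X$. Theorems~\ref{thm:under}--\ref{thm:ridge} use only the following assumption, which puts no restriction on $d$.

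\begin{assumption}\label{as}
The entries of $(X,Y)$ are centered and jointly Gaussian, and:
\begin{enumerate}
\item[(1)] $\Cov(X,Y)\preceq MI$ and $\Cov(X)\succeq I/M$, where $\Cov(X,Y)$ is the covariance of all $n(p+d)$ entries;
\item[(2)] $\Sigma\succeq0$ and $B\in\R^{p\times d}$ are deterministic, with $\|\Sigma\|,\|B\|\le M$;
\item[(3)] $1/M\le\gamma\le M$, $\;0\le\lambda\le M$, and $\max\{\lambda,|1-\gamma|\}\ge1/M$.
\end{enumerate}
\end{assumption}

For the spectral form of the result we also need short memory.

\begin{assumption}\label{as2}
There is a stationary Gaussian sequence with autocovariances $\Gamma(h)$ and spectral density $f(\omega)=\sum_{h\in\mathbb Z}\Gamma(h)e^{-ih\omega}$ such that, with $\rho=1-1/M$,
\[
\|\Gamma(h)\|\le M\rho^{|h|},\qquad \|\Gamma_{st}-\Gamma(t-s)\|\le M\rho^{s+t},\qquad f_{xx}(\omega)\succeq I/M .
\]
The subscripts $xx,xy,yx,yy$ denote blocks of a $(p+d)\times(p+d)$ matrix.
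\end{assumption}

\begin{lemma}
An $L$-stable HMM, with $\Sigma=\Sigma_x$, satisfies Assumption~\ref{as}(1)--(2) and Assumption~\ref{as2} for some $M=M(L)$.
\end{lemma}

\begin{proof}
For $s\le t$ we have $\E[z_s^Tz_t]=\Cov(z_s)A^{t-s}$, and $\|\Cov(z_s)\|$ is bounded. So $\Gamma_{st}$ and $\Gamma(h)$ decay geometrically in the lag. The Schur test gives $\|\Cov(X,Y)\|\le\max_s\sum_t\|\Gamma_{st}\|\le C$. If $\Sigma_\infty$ is the stationary covariance of $z_t$, then
\[
\Gamma_{st}-\Gamma(t-s)=(W,A)^T(A^s)^T(I-\Sigma_\infty)A^t(W,A).
\]
The independent noise $u_t$ gives $\Cov(X)\succeq I$, $f_{xx}\succeq I$ and $\Sigma_x\succeq I$. The last of these bounds $\|B\|$.
\end{proof}

Define the linear maps $\cS(Q)=\frac1n\E[XQX^T]$ and $\cS^*(K)=\frac1n\E[X^TKX]$. Set $(\mu,\nu)=(1,\lambda)$ if $p\le n$, and $(\mu,\nu)=(\lambda,1)$ if $p>n$. This normalization keeps the next definition regular at $\lambda=0$.

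\begin{definition}\label{def:fp}
Let $K\in\R^{n\times n}$ and $Q\in\R^{p\times p}$ be the positive definite solution of
\begin{equation}\label{eq:KQ}
K=(\mu I+\cS(Q))^{-1},\qquad Q=(\nu I+\cS^*(K))^{-1}.
\end{equation}
Let $J\in\R^{n\times n}$ and $P\in\R^{p\times p}$ be the symmetric solution of the linear system
\begin{equation}\label{eq:JP}
J=K\cS(P)K,\qquad P=Q(\Sigma+\cS^*(J))Q .
\end{equation}
\end{definition}

Lemma~\ref{lem:fp} shows that both solutions exist, are unique and have norm at most $C$, and that $J,P\succeq0$.

\begin{definition}\label{def:risk}
The predicted mean, bias and variance are
\[
\bar B=\tfrac1nQ\,\E[X^TKY],\qquad
\sB=\|\bar B-B\|_\Sigma^2+\tfrac1n\E\|Y^\parallel-X\bar B\|_J^2,\qquad
\sV=\tfrac1n\E\|Y^\perp\|_J^2 .
\]
The predicted risk is $\sR=\sB+\sV=\|\bar B-B\|_\Sigma^2+\frac1n\E\|Y-X\bar B\|_J^2$.
\end{definition}

Each expectation here is a second moment of the data. The matrix $\bar B$ minimizes $\frac1n\E\|Y-XT\|_K^2+\nu\|T\|_\Fr^2$ over $T$. Thus high dimension has two effects: it adds a penalty, and it filters the data in time by $K^{1/2}$. For i.i.d.\ rows $K$ is a multiple of the identity and the second effect disappears.

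\subsection{Underparametrized Asymptotics}

\begin{theorem}\label{thm:under}
Let Assumption~\ref{as} hold with $\lambda=0$ and $p<n$. Then, for all $2\le q\le cn$,
\begin{gather}
\|\E\hB-\bar B\|\le \frac Cn,\qquad |\E R-\sR|\le\frac{Cd}n,\label{eq:mean}\\
\|R-\sR\|_{L^q}+\|B_X-\sB\|_{L^q}\le C\sqrt q\,\Big(\sqrt{\frac dn}+\frac dn\Big),\label{eq:bias}\\
\|V_X-\sV\|_{L^q}\le C\sqrt q\;\frac dn .\label{eq:var}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:zero}. In general $\bar B\neq B$, so least squares is biased even though $X^TX$ is invertible.

\subsection{Overparametrized Asymptotics}

The next statement replaces Theorem~2 of \citet{luo2024}.

\begin{theorem}\label{thm:over}
Let Assumption~\ref{as} hold with $\lambda=0$ and $p>n$. Then \eqref{eq:mean}--\eqref{eq:var} hold for the minimum-norm interpolator. In particular, if $2\le D\log n\le cn$, then with probability at least $1-3n^{-D}$,
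\[
\frac{|R-\sR|+|B_X-\sB|}{d}\le C\sqrt{D\log n}\,\Big(\frac1{\sqrt{nd}}+\frac1n\Big),\qquad
\frac{|V_X-\sV|}{d}\le \frac{C\sqrt{D\log n}}{n}.
\]
\end{theorem}

This is also proved in Appendix~\ref{app:zero}. Both theorems come from the ridge case. Its constants do not depend on $\lambda$, so no accuracy is lost as $\lambda\downarrow0$.

\begin{theorem}\label{thm:ridge}
Let Assumption~\ref{as} hold with $\lambda>0$. Then \eqref{eq:mean}--\eqref{eq:var} hold, with constants depending only on $M$.
\end{theorem}

The proof is in Appendix~\ref{app:ridge}. The next result, proved in Appendix~\ref{app:zero}, locates the double descent peak and shows that the rates are sharp.

\begin{proposition}\label{prop:sharp}
Let Assumption~\ref{as} hold with $\lambda=0$. Suppose that the eigenvalues of $\Cov(X)$, $\Cov(Y^\perp)$ and $\Sigma$ lie in $[1/M_0,M_0]$, where $M_0\le M$. Then
\[
M_0^{-5}\,\frac{\min(\gamma,1)}{|1-\gamma|}\le\frac{\sV}d\le M_0^{5}\,\frac{\min(\gamma,1)}{|1-\gamma|},\qquad
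\Var(V_X)\ge\frac{cd^2}{n^2},\qquad \Var(R)\ge\frac{cd}n .
\]
\end{proposition}

The hypothesis covers every stable HMM with independent label noise $\sigma_\xi\geq1/L$. In each such model, no deterministic approximation improves the order of \eqref{eq:var} at $q=2$. When $d\le n$, the same is true of the bound on $R$ in \eqref{eq:bias}. The first estimate shows that $\sV/d$ diverges at $\gamma=1$ and nowhere else. \citet{huang2026} conjectured a single peak for non-commuting positive definite covariances. The proposition confirms this for uniformly positive definite covariances, with a peak understood as a divergence.

\subsection{Spectral Form of the Risk}

For a time series, the $n\times n$ matrices $K$ and $J$ can be replaced by scalar functions of frequency. Let $\langle g\rangle$ be the average of $g(\omega)$ over $\omega=2\pi l/n$, $0\le l<n$. Consider
\begin{equation}\label{eq:spec}
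\begin{aligned}
k(\omega)&=\big(\mu+\tfrac1n\Tr[Q^\circ f_{xx}(\omega)]\big)^{-1},& Q^\circ&=(\nu I+\langle kf_{xx}\rangle)^{-1},\\
j(\omega)&=k(\omega)^2\,\tfrac1n\Tr[P^\circ f_{xx}(\omega)],& P^\circ&=Q^\circ(\Sigma+\langle jf_{xx}\rangle)Q^\circ ,
\end{aligned}
\end{equation}
with $Q^\circ\succ0$ and $P^\circ$ real and symmetric. Put
\[
\bar B^\circ=Q^\circ\langle kf_{xy}\rangle,\qquad
\sR^\circ=\|\bar B^\circ-B\|_\Sigma^2+\|(-\bar B^\circ;I_d)\|^2_{\langle jf\rangle}.
\]

For comparison, let $\kappa=0$ if $p<n$, and let $\kappa>0$ solve $\Tr[\Sigma_x(\Sigma_x+\kappa I)^{-1}]=n$ if $p>n$. With $\tau=\frac1n\Tr[\Sigma_x^2(\Sigma_x+\kappa I)^{-2}]$, the ridgeless risk formula for independent samples is
\[
\sR_{\rm iid}=\frac{\kappa^2\Tr[B^T(\Sigma_x+\kappa I)^{-2}\Sigma_xB]+\tau\Tr\Sigma_\epsilon}{1-\tau}.
\]
This is the total risk predicted by \citet{luo2024}. Their parameter is $c_0=1/(\gamma\kappa)$, once the sum defining it is normalized by $1/p$ as in \citet{hastie2022}.

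\begin{theorem}\label{thm:spec}
Let Assumptions~\ref{as} and~\ref{as2} hold.
\begin{enumerate}
\item[(a)] System \eqref{eq:spec} has a unique solution, $\|\bar B-\bar B^\circ\|\le C/n$, and $|\sR-\sR^\circ|\le Cd/n$.
\item[(b)] For an $L$-stable HMM with $\lambda=0$ and $\Sigma=\Sigma_x$, we have $|\sR-\sR_{\rm iid}|/d\le Cd/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:spec}.

\subsection{The Next Token of the Training Sequence}

The test pair $(x_n,y_n)$ is correlated with the training data. Define
\[
\alpha=\tfrac1nK\,\E[XQx_n^T]\in\R^n,\qquad (\check x,\check y)=(x_n,y_n)-\alpha^T(X,Y),\qquad \check\Sigma=\E[\check x^T\check x].
\]
Let $\check J$ be the solution $J$ of \eqref{eq:JP} with $\check\Sigma$ in place of $\Sigma$.

\begin{theorem}\label{thm:next}
Let Assumption~\ref{as} hold. Suppose that $(x_t,y_t)_{0\le t\le n}$ is centered and jointly Gaussian, with $\sum_{t=0}^n\|\Gamma_{st}\|\le M$ for all $0\le s\le n$. Then
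\[
\Big|\,\E\|y_n-x_n\hB\|^2-\E\|\check y-\check x\bar B\|^2-\tfrac1n\E\|Y-X\bar B\|_{\check J}^2\,\Big|\le\frac{Cd}n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:next}. In words, testing on the next token is equivalent to testing on an independent copy of the filtered pair $(\check x,\check y)$. The hypotheses hold for stable HMMs. They still hold if $y_n$ is replaced by $x_nB$, which gives $\E\|x_n(\hB-B)\|^2$.

\paragraph{Remark.}
Only Theorem~\ref{thm:spec}(b) uses the Markov model itself. The other results apply equally to Gaussian autoregressions of higher order and to labels several steps ahead, provided the stated covariance bounds hold.

\section{Examples}\label{sec:ex}

In place of simulations we give two cases that can be solved exactly. The computations are in Appendix~\ref{app:ex}. Take $\lambda=0$, $d=p$, $A=aI$ with $a\in(0,1)$ fixed, and $\sigma_\varepsilon^2=1-a^2$, so that the chain is stationary.

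\paragraph{Failure of the formula for independent samples.}
Let $W=I$, let the label noise be independent, and let $\gamma>1$. Then
\begin{equation}\label{eq:ex1}
\frac{\E R}d=\frac{a^2}2+\frac{2(1-\theta)}{\gamma-1}\Big(\sigma_\xi^2+\frac{a^2\theta}\gamma\Big)+O\Big(\frac1n\Big),\qquad \theta=\frac{\sqrt{1-a^2}}2 .
\end{equation}
The value $\sR_{\rm iid}/d$ is the same expression with $\theta=1/2$. For $a=0.8$, $\sigma_\xi=1$ and $\gamma=2$, we get $R/d\to1.8544$, whereas $\sR_{\rm iid}/d=1.48$. So the prediction of \citet{luo2024} does not hold in their model when $d$ is proportional to $n$.

\paragraph{Fully observed tokens.}
Let $x_t=z_t$ and $y_t=z_{t+1}$, so that $\Sigma=I$ and $B=aI$. For $\gamma<1$, let $b\in(0,a)$ solve $(a-b)(1-ab)=\gamma a(1-b^2)$. Up to $O(1/n)$,
\begin{equation}\label{eq:ex2}
\E\hB=bI,\qquad \frac{\E R}d=(a-b)^2+\frac{\gamma(1-b^2)^2}{1-b^2-\gamma(1+b^2)} .
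\end{equation}
Least squares shrinks the transition matrix, and $b\to0$ as $\gamma\uparrow1$. For $\gamma>1$, again up to $O(1/n)$,
\begin{equation}\label{eq:ex3}
\E\hB=0,\qquad \frac{\E R}d=a^2+\frac1{\gamma-1},\qquad \frac{\E\|y_n-x_n\hB\|^2}d=(1-a^2)\frac{\gamma}{\gamma-1}.
\end{equation}
On a new sequence, the interpolator is worse than the zero head at every $\gamma>1$, since that head has $R/d=a^2$. On the next token of the training sequence, its error approaches the Bayes error $1-a^2$ as $\gamma$ grows.

\section{Conclusion}

We have determined the risk of a linear head fitted on one Gaussian HMM trajectory, with optimal error rates for the variance and, when $d\le n$, for the total risk. With non-degenerate label noise, the peak at $p=n$ survives dependence. The rest of the risk curve follows the theory for independent samples when the hidden dimension is $o(n)$, and in general it is governed by the spectral density.

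The proofs use Gaussianity and two-sided bounds on the covariance of the design. They do not cover discrete tokens, unit roots, or the ridgeless estimator with $p/n\to1$.

\clearpage
\appendix
\begin{center}\bf\Large Appendix\end{center}

\section{Preliminary Lemmas}

Assumption~\ref{as} is in force throughout. Every centered Gaussian matrix $U$ below is written as $U=\sum_a\zeta_aU_a$, with deterministic $U_a$ and one finite standard Gaussian vector $\zeta$. We write $\partial_a=\partial/\partial\zeta_a$. Put $N=n+p$ and
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\qquad \Theta=\diag(\mu I_n,\nu I_p),\qquad \Phi(T)=\sum_aH_a^TTH_a .
\]
Each $H_a$ is antisymmetric, so $\Phi$ is self-adjoint. It preserves positive semidefiniteness, and $\Phi(\diag(K,Q))=\diag(\cS(Q),\cS^*(K))$. With $\Pi=\diag(K,Q)$, $\Lambda=\diag(J,P)$ and $\widehat\Sigma=\diag(0,\Sigma)$, equations \eqref{eq:KQ} and \eqref{eq:JP} read
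\begin{equation}\label{eq:dyson}
\Pi^{-1}=\Theta+\Phi(\Pi),\qquad \Pi^{-1}\Lambda\Pi^{-1}-\Phi(\Lambda)=\widehat\Sigma .
\end{equation}
For unit vectors $u,v$, the variance of $u^TXv$ lies in $[1/M,M]$. By spectral decomposition, for $T\succeq0$ of the appropriate size,
\begin{equation}\label{eq:flatS}
\frac{\Tr T}{Mn}I\preceq\cS(T)\preceq\frac{M\Tr T}nI,\qquad \frac{\Tr T}{Mn}I\preceq\cS^*(T)\preceq\frac{M\Tr T}nI .
\end{equation}

\subsection{The fixed-point equations}

\begin{lemma}\label{lem:fp}
\begin{enumerate}
\item[(a)] Equation \eqref{eq:KQ} has a unique positive definite solution, and $cI\preceq\Pi\preceq CI$.
\item[(b)] Let $\Pi'=\diag(K',Q')\succeq0$ satisfy $\|\Pi'\|\le C_1$ and $\|(\Theta+\Phi(\Pi'))\Pi'-I\|\le\eta$. Then $\|\Pi'-\Pi\|\le C(M,C_1)\eta$.
\item[(c)] Let $\cL(T)=\Pi\Phi(T)\Pi$. On symmetric matrices, $1-\cL$ is invertible, its inverse preserves positive semidefiniteness, and $\|(1-\cL)^{-1}T\|\le C\|T\|$.
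\end{enumerate}
Consequently $\Lambda=(1-\cL)^{-1}(\Pi\widehat\Sigma\Pi)$ is the unique symmetric solution of \eqref{eq:JP}, and $0\preceq\Lambda\preceq CI$.
\end{lemma}

\begin{proof}
Take any positive definite solution. Multiply the inverted equations \eqref{eq:KQ} by $K$ and $Q$ respectively, take traces, and use $\langle K,\cS(Q)\rangle=\langle\cS^*(K),Q\rangle$. This gives
\begin{equation}\label{eq:trace}
\mu\Tr K-\nu\Tr Q=n-p .
\end{equation}
If $\lambda\ge1/M$, then $\Pi\preceq\Theta^{-1}\preceq MI$. If $\gamma\le1-1/M$, then $K\preceq I$ and $\Tr K\ge n/M$, so $Q\preceq M^2I$ by \eqref{eq:flatS}. If $\gamma\ge1+1/M$, then likewise $Q\preceq I$, $\Tr Q\ge n/M$ and $K\preceq M^2I$. The lower bound on $\Pi$ now follows from \eqref{eq:dyson}.

For $\lambda>0$, the map $\Pi\mapsto(\Theta+\Phi(\Pi))^{-1}$ sends the compact convex set of block diagonal matrices with $0\preceq\Pi\preceq\Theta^{-1}$ continuously to itself. Brouwer's theorem gives a solution. For $\lambda=0$, take a subsequential limit as $\lambda\downarrow0$, using the uniform bounds. Uniqueness follows from (b) with $\eta=0$, since the proof of (b) applies to any solution $\Pi$.

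We prove (b) and (c) for $p\le n$, where $\mu=1$. For $p>n$, exchange the two blocks.

(b) We may assume that $\eta$ is smaller than a constant. Put $U=\Theta+\Phi(\Pi')$. Then $U\Pi'$ is invertible, so $U$ and $\Pi'$ are positive definite. The eigenvalues of $U^{1/2}\Pi'U^{1/2}$ are those of $U\Pi'$, so
\[
(1-\eta)U^{-1}\preceq\Pi'\preceq(1+\eta)U^{-1}.
\]
Let $t_K$ be the least $t\ge1$ with $K\preceq tK'$ and $K'\preceq tK$, and define $t_Q$ in the same way. Since $\cS(Q)$ and $\cS(Q')$ are bounded, there is a constant $\vartheta<1$ with $\cS(Q)\preceq\vartheta(I+\cS(Q))$, and similarly for $Q'$. Hence
\[
I+\cS(Q')\preceq I+t_Q\cS(Q)\preceq\big(1+\vartheta(t_Q-1)\big)(I+\cS(Q)),
\]
and the same holds with $Q$ and $Q'$ exchanged. Inverting gives $t_K\le(1+2\eta)(1+\vartheta(t_Q-1))$. The second block gives $t_Q\le(1+2\eta)t_K$. Therefore
\[
(t_Q-1)\big(1-\vartheta(1+2\eta)^2\big)\le(1+2\eta)^2-1 .
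\]
So $t_Q$ and $t_K$ are at most $1+C\eta$, which proves (b).

(c) We have $K\cS(Q)K\preceq\vartheta K$ and $Q\cS^*(K)Q\preceq Q$. Thus $\cL(\Pi)\preceq\diag(\vartheta K,Q)$ and $\cL^2(\Pi)\preceq\vartheta\Pi$. A symmetric $T$ lies between $\pm C\|T\|\Pi$, and $\cL$ preserves order. So $\|\cL^mT\|\le C\vartheta^{\lfloor m/2\rfloor}\|T\|$, and the Neumann series converges. Its terms preserve positivity and block diagonal form.
\end{proof}

Let $\Psi(T)=\frac1n\E[(X,Y)^TT(X,Y)]$. As in \eqref{eq:flatS}, $\|\Psi(T)\|\le M\|T\|_*/n$ for symmetric $T$. In this notation,
\begin{equation}\label{eq:Psi}
\cS^*=\Psi_{xx},\qquad \bar B=Q\Psi_{xy}(K),\qquad \sR=\|\bar B-B\|_\Sigma^2+\|(-\bar B;I_d)\|^2_{\Psi(J)} .
\end{equation}
In particular $\|\bar B\|\le C$.

\subsection{Moment bounds}

For $\lambda>0$ put $G=(\Theta+H)^{-1}$. Since $H$ is antisymmetric, $\|G\|\le\max(1,1/\lambda)$. Let $s_{\min}$ be the smallest of the $\min(n,p)$ singular values of $X/\sqrt n$.

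\begin{lemma}\label{lem:mom}
For $1\le q\le cn$, each of the variables
\[
\|X\|/\sqrt n,\qquad \|Y\|/(\sqrt n+\sqrt d),\qquad \|Y\|_\Fr/\sqrt{nd},\qquad \|G\|
\]
has $L^q$ norm at most $C$. The same holds for $1/s_{\min}$ if $|1-\gamma|\ge1/M$.
\end{lemma}

\begin{proof}
A union bound over $1/4$-nets of the two spheres gives $\Pr(\|Y\|>t)\le2\cdot9^{n+d}e^{-t^2/(8M)}$. This proves the bound on $\|Y\|$ for $q\le n$. The same argument bounds $\|X\|$ and each column of $Y$. Minkowski's inequality, applied to the squared column norms, then bounds $\|Y\|_\Fr$.

Suppose $|1-\gamma|\ge1/M$. After transposing if necessary, $X$ is $m'\times m$ with $m\le n\le m'\le Mn$ and $m'-m\ge n/M$. For a unit vector $u$, the vector $Xu$ has covariance at least $I/M$, hence density at most $(M/2\pi)^{m'/2}$. Thus $\Pr(\|Xu\|\le2\epsilon\sqrt n)\le(C\epsilon)^{m'}$. For $\epsilon\le1$, let $\ell=\epsilon^{-1/(2M)}$ and take an $(\epsilon/\ell)$-net of the sphere. Then
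\[
\Pr(s_{\min}\le\epsilon)\le\Pr(\|X\|>\ell\sqrt n)+(3\ell/\epsilon)^m(C\epsilon)^{m'}\le(C/\ell)^n+C^n\ell^n\epsilon^{n/M}\le(C\epsilon)^{n/(2M)} .
\]
Integrating this tail bounds $1/s_{\min}$ in $L^q$ for $q\le n/(4M)$.

If $\lambda\ge1/M$, then $\|G\|\le M$. Otherwise $|1-\gamma|\ge1/M$. The singular value decomposition makes $\Theta+H$ orthogonally similar to a direct sum of blocks $\left(\begin{smallmatrix}\mu&s\\-s&\nu\end{smallmatrix}\right)$ with $s\ge s_{\min}$, and $|n-p|$ scalars. By the choice of $(\mu,\nu)$, these scalars equal $1$. Each block has determinant $\lambda+s^2$, so $\|G\|\le C(1+s_{\min}^{-2})$.
\end{proof}

Products of a fixed number of these variables are bounded by H\"older's inequality, after decreasing $c$. We use this without further comment.

\subsection{Gaussian calculus and the resolvent}

We use three standard facts about smooth functions of $\zeta$ whose derivatives grow at most polynomially. For $\lambda>0$, all functions below are of this kind. The first fact is the Maurey--Pisier inequality \citep{pisier1986}: for $F$ with values in a Euclidean space and $q\ge2$,
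\begin{equation}\label{eq:G1}
\|F-\E F\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_a\|\partial_aF\|_\Fr^2\Big)^{1/2}\Big\|_{L^q}.
\end{equation}
The other two follow from integration by parts \citep{nourdin2012}. For scalar families $F=(F_a)$ and $F'=(F'_a)$, the divergence $\delta(F)=\sum_a(\zeta_aF_a-\partial_aF_a)$ satisfies
\begin{equation}\label{eq:G2}
\E[\delta(F)\varphi]=\E\sum_aF_a\partial_a\varphi,\qquad
\E[\delta(F)\delta(F')]=\E\sum_aF_aF_a'+\E\sum_{a,b}\partial_bF_a\,\partial_aF_b' .
\end{equation}
Finally, if $\zeta^t=t\zeta+\sqrt{1-t^2}\,\zeta'$ for an independent copy $\zeta'$, then
\begin{equation}\label{eq:G3}
\E[(\varphi-\E\varphi)\psi]=\int_0^1\E\sum_b(\partial_b\varphi)(\zeta^t)\,(\partial_b\psi)(\zeta)\,dt .
\end{equation}

Call a family $(F_a)$ of matrices \emph{flat} if both dimensions are at most $Cn$ and
\[
\sum_a\langle F_a,T\rangle^2\le\frac Cn\|T\|_\Fr^2\qquad\text{for all }T .
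\]
Equivalently, $\Cov(\sum_a\zeta_aF_a)\preceq(C/n)I$. The family $(H_a)$ is flat. Flatness is preserved by transposition and by multiplication on either side by a matrix of bounded norm. For flat families,
\begin{equation}\label{eq:flat}
\Big\|\sum_at_aF_a\Big\|_\Fr^2\le\frac Cn\sum_at_a^2,\qquad \sum_a\|F_au\|^2\le C\|u\|^2,\qquad \Big\|\sum_aF_aF_a'\Big\|\le C .
\end{equation}
The first bound is the dual of the definition. The second follows by summing over the coordinates of $F_au$, and the third follows from the second by Cauchy--Schwarz.

\begin{lemma}\label{lem:cross}
For flat families of compatible sizes and every unit vector $u$,
\[
\sum_b\Big\|\sum_aF^1_aF^2_bF^3_au\Big\|^2\le\frac C{n^2},\qquad\qquad \Big\|\sum_{a,b}F^0_bF^1_aF^2_bF^3_a\Big\|\le\frac Cn .
\]
\end{lemma}

\begin{proof}
The $i$th coordinate of $\sum_aF_a^1F_b^2F_a^3u$ is $\langle F_b^2,T_i\rangle$, where $(T_i)_{kl}=\sum_a(F_a^1)_{ik}(F_a^3u)_l$. So the first sum is at most $\frac Cn\sum_i\|T_i\|_\Fr^2$. By \eqref{eq:flat},
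\[
\sum_i\|T_i\|_\Fr^2=\sum_l\Big\|\sum_a(F_a^3u)_lF_a^1\Big\|_\Fr^2\le\frac Cn\sum_a\|F_a^3u\|^2\le\frac Cn .
\]
The second claim follows from the first by Cauchy--Schwarz in $b$ and \eqref{eq:flat}.
\end{proof}

These bounds are deterministic. We may therefore insert random matrices such as $G$ between the factors, at the cost of their operator norms.

\begin{lemma}\label{lem:res}
Let $\lambda>0$, let $(F_a)$ and $(F'_a)$ be deterministic and flat, and put $\Delta=\sum_aF_a(G-\Pi)F_a'$. Then $\|\E\Delta\|\le C/n$, and $\|u^T\Delta\|_{L^4}\le C/n$ for every deterministic unit vector $u$. Also $\|\Delta\|_{L^4}\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Put $\bar G=\E G$. We have $\partial_bG=-GH_bG$. Inequality \eqref{eq:G1}, the transpose of the first bound in Lemma~\ref{lem:cross}, and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:fluc}
\Big\|u^T\sum_aF_a(G-\bar G)F_a'\Big\|_{L^4}\le\frac Cn .
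\end{equation}
Integration by parts gives $\E[HG]=-\sum_a\E[H_aGH_aG]=\E[\Phi(G)G]$. Hence
\[
I-(\Theta+\Phi(\bar G))\bar G=\E[\Phi(G-\bar G)\,G],
\]
and the right side has norm at most $C/n$ by \eqref{eq:fluc}. The diagonal blocks of $G$ are $\nu(\lambda I+XX^T/n)^{-1}$ and $\mu(\lambda I+X^TX/n)^{-1}$, and its off-diagonal blocks are odd in $X$. So $\bar G$ is block diagonal and positive semidefinite, with $\|\bar G\|\le C$. Lemma~\ref{lem:fp}(b) gives $\|\bar G-\Pi\|\le C/n$. Together with \eqref{eq:flat} and \eqref{eq:fluc}, this proves the first two claims. The last follows by applying Minkowski's inequality to the squared norms of the rows of $\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

\subsection{Mean and expected risk}\label{app:mean}

Fix a unit vector $v\in\R^d$, and put $y=Yv$, $\hat\beta=\hB v$, $\bar\beta=\bar Bv$ and $\beta=Bv$. Since $\mu\nu=\lambda$, we have $G(y/\sqrt n;0)=(r;\hat\beta)$, where $\sqrt n\,\mu r=y-X\hat\beta$. Define
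\[
w=(r;\hat\beta-\bar\beta),\qquad e=\big((y-X\bar\beta)/\sqrt n;\,0\big),\qquad g=(0;\nu\bar\beta).
\]
Then
\begin{equation}\label{eq:w}
(\Theta+H)w=e-g,\qquad \sum_aH_a^T\Pi e_a=\big(0;\tfrac1n\E[X^TK(y-X\bar\beta)]\big)=g .
\end{equation}
The last equality holds because $\frac1n\E[X^TKy]=Q^{-1}\bar\beta=(\nu I+\cS^*(K))\bar\beta$.

Put $\tilde w=(w;1)$ and $E_a=(-H_a,e_a)\in\R^{N\times(N+1)}$, and let $h_a=E_a\tilde w=e_a-H_aw$. The family $(E_a)$ is flat. By Lemma~\ref{lem:mom}, applied with the single label $y$, every fixed moment of $\|\tilde w\|$ is bounded. Differentiating \eqref{eq:w} gives
\[
\partial_aw=Gh_a,\qquad \partial_bh_a=H_a^TGh_b .
\]
Let $\Delta=\sum_aH_a^T(G-\Pi)E_a$, and take the divergence of $(h_a)$ coordinatewise. By \eqref{eq:w}, $\sum_a\zeta_ah_a=e-Hw=\Theta w+g$ and $\sum_aH_a^T\Pi h_a=g-\Phi(\Pi)w$. With \eqref{eq:dyson} we obtain the exact identity
\begin{equation}\label{eq:key}
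\delta(h)=\Theta w+g-\sum_aH_a^TGh_a=\Pi^{-1}w-\Delta\tilde w .
\end{equation}

\paragraph{First moment.}
Since $\E\delta(h)=0$, we have $\E w=\Pi\,\E[\Delta\tilde w]$. For unit $u$, Lemma~\ref{lem:res} gives $|\E[u^T\Delta\tilde w]|\le\|u^T\Delta\|_{L^2}\|\tilde w\|_{L^2}\le C/n$. Thus
\begin{equation}\label{eq:Ew}
\|\E w\|\le C/n .
\end{equation}
As $v$ is arbitrary, $\|\E\hB-\bar B\|\le C/n$.

\paragraph{Second moment.}
We compute $\mathcal I=\E[\delta(h)^T\Lambda\delta(h)]$ in two ways. First, by \eqref{eq:G2},
\[
\mathcal I=\E\sum_ah_a^T\Lambda h_a+\E\,\tilde w^T\Big(\sum_{a,b}E_b^TG^TH_a\Lambda H_b^TGE_a\Big)\tilde w .
\]
The last term is $O(1/n)$ by Lemma~\ref{lem:cross}. In the first term expand $h_a=e_a-H_aw$. The cross term $-2(\sum_ae_a^T\Lambda H_a)\E w$ is $O(1/n)$ by \eqref{eq:flat} and \eqref{eq:Ew}. Hence
\begin{equation}\label{eq:I1}
\mathcal I=\tfrac1n\E\|y-X\bar\beta\|_J^2+\E[w^T\Phi(\Lambda)w]+O(1/n).
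\end{equation}
Second, by \eqref{eq:key}, with $T=\Pi^{-1}\Lambda$,
\begin{equation}\label{eq:I2}
\mathcal I=\E[w^T\Pi^{-1}\Lambda\Pi^{-1}w]-2\,\E[w^TT\Delta\tilde w]+\E\|\Delta\tilde w\|_\Lambda^2 .
\end{equation}
The last term is at most $C\|\Delta\|_{L^4}^2\|\tilde w\|_{L^4}^2\le C/n$. In the middle term, $\E\Delta$ contributes $O(1/n)$ by Lemma~\ref{lem:res}. By \eqref{eq:G3}, applied entrywise,
\[
\E[w^TT(\Delta-\E\Delta)\tilde w]=\int_0^1\E\sum_b\big[(\partial_bw)^TT\Delta_b^t\tilde w+w^TT\Delta_b^t\,\partial_b\tilde w\big]\,dt ,
\]
where $\Delta_b^t=-\sum_aH_a^TG^tH_bG^tE_a$ and $G^t=G(\zeta^t)$. Lemma~\ref{lem:cross} and \eqref{eq:flat} give the pointwise bounds
\[
\sum_b\big(\|\Delta_b^t\tilde w\|^2+\|w^TT\Delta_b^t\|^2\big)\le\frac C{n^2}\|G^t\|^4\|\tilde w\|^2,\qquad \sum_b\|\partial_bw\|^2\le C\|G\|^2\|\tilde w\|^2 .
\]
Since $G^t$ has the law of $G$, Cauchy--Schwarz shows that the integral is $O(1/n)$.

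Now equate \eqref{eq:I1} and \eqref{eq:I2}, and use $\Pi^{-1}\Lambda\Pi^{-1}-\Phi(\Lambda)=\widehat\Sigma$. This yields
\begin{equation}\label{eq:second}
\E\|\hat\beta-\bar\beta\|_\Sigma^2=\tfrac1n\E\|y-X\bar\beta\|_J^2+O(1/n).
\end{equation}
By \eqref{eq:Ew}, $\E\|\hat\beta-\beta\|_\Sigma^2=\|\bar\beta-\beta\|_\Sigma^2+\E\|\hat\beta-\bar\beta\|_\Sigma^2+O(1/n)$. Summing over the $d$ coordinate vectors $v$ proves \eqref{eq:mean}.

\subsection{Total risk and bias term}

Let $V=G(Y/\sqrt n;0)\in\R^{N\times d}$, whose lower block is $\hB$, and let $U=G^T(0;\Sigma(\hB-B))$. Then
\[
\partial_aR=2\langle U,(Y_a/\sqrt n;0)\rangle-2\langle UV^T,H_a\rangle,\qquad\text{so}\qquad \sum_a(\partial_aR)^2\le\frac Cn\|U\|_\Fr^2(1+\|V\|^2).
\]
By Lemma~\ref{lem:mom}, for $q\le cn$ the $L^{2q}$ norms of $\|U\|_\Fr$ and $\|V\|$ are at most $C\sqrt d$ and $C(1+\sqrt{d/n})$ respectively. Inequalities \eqref{eq:G1} and \eqref{eq:mean} give the bound on $R$ in \eqref{eq:bias}.

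The estimator is linear in the labels, so $B_X$ is the risk $R$ for the data $(X,Y^\parallel)$. This pair is a conditional expectation of $(X,Y)$, so its covariance is no larger and Assumption~\ref{as} holds. It has the same $K,Q,J$ and $\bar B$, and its predicted risk is $\sB$. This proves \eqref{eq:bias}.

\subsection{Variance term}

The pair $(X,Y^\perp)$ also satisfies Assumption~\ref{as}, and its predicted mean is zero. Applying \eqref{eq:mean} to it with $B=0$ gives $|\E V_X-\sV|\le Cd/n$.

Put $\Xi=\diag(\frac1n\E[Y^\perp(Y^\perp)^T],0)$, so that $\|\Xi\|\le Md/n$. Then $V_X=\Tr(\widehat\Sigma G\Xi G^T)$ and $\partial_aV_X=-2\Tr(H_aG\Xi G^T\widehat\Sigma G)$. By flatness,
\[
\sum_a(\partial_aV_X)^2\le\frac Cn\|G\Xi G^T\widehat\Sigma G\|_\Fr^2\le C\|G\|^6\frac{d^2}{n^2}.
\]
Inequality \eqref{eq:G1} and Lemma~\ref{lem:mom} give \eqref{eq:var}. \qed

\section{Proof of Theorems~\ref{thm:under} and~\ref{thm:over}, and of Proposition~\ref{prop:sharp}}\label{app:zero}

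\subsection{The ridgeless limit}\label{app:limit}

Fix $n$ and let $\lambda\downarrow0$, using subscripts to show the dependence on $\lambda$. The matrix $\Pi_\lambda$ solves the equation for $\lambda=0$ with error $O(\lambda)$. Lemma~\ref{lem:fp}(b) gives $\Pi_\lambda\to\Pi_0$, and then part (c) gives $\Lambda_\lambda\to\Lambda_0$. So all quantities in Definition~\ref{def:risk} converge.

Almost surely $\hB_\lambda\to X^+Y$, and $\|\hB_\lambda\|_\Fr\le\|Y\|_\Fr/(\sqrt n\,s_{\min})$. By Lemma~\ref{lem:mom}, this bound lies in $L^{2q}$ for $q\le cn$. The same is true with $Y^\parallel$ or $Y^\perp$ in place of $Y$. By dominated convergence, $\hB$, $R$, $B_X$ and $V_X$ converge in $L^q$. Hence \eqref{eq:mean}--\eqref{eq:var} pass to the limit. The probability statement is Markov's inequality with $q=D\log n$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Pairing the second equation in \eqref{eq:dyson} with $\Pi$ and using the first gives $\langle\Lambda,\Theta\rangle=\Tr(\Sigma Q)$. The bounds \eqref{eq:flatS} hold with $M_0$ in place of $M$.

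If $p<n$, then $\Tr J=\Tr(\Sigma Q)$, and $\Tr K=n-p$ by \eqref{eq:trace}. The eigenvalues of $Q=\cS^*(K)^{-1}$ are therefore within a factor $M_0$ of $1/(1-\gamma)$. So $\Tr J/n$ is within a factor $M_0^2$ of $\gamma/(1-\gamma)$.

If $p>n$, then $\Tr P=\Tr(\Sigma Q)$ and $\Tr Q=p-n$. The eigenvalues of $K^{-1}=\cS(Q)$ and of $\cS(P)$ are within factors $M_0$ and $M_0^2$ of $\gamma-1$. So $\Tr J/n$ is within a factor $M_0^4$ of $1/(\gamma-1)$.

In both cases $\sV$ is within a factor $M_0$ of $d\Tr J/n$. This proves the first claim, and gives $\E V_X\ge cd$.

Let $\chi^2$ be the squared norm of the vector obtained by whitening the $np$ entries of $X$. It has a chi-square law and is independent of the direction of that vector. Since $V_X$ is homogeneous of degree $-2$ in $X$, we have $\E[V_X\mid\chi^2]=(\E V_X)\chi^{-2}/\E\chi^{-2}$. This variable has variance $2(\E V_X)^2/(np-4)$, which is a lower bound for $\Var(V_X)$.

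Given $X$, the risk $R$ is a quadratic polynomial in the $nd$ standard Gaussian variables that generate $Y^\perp$. Its quadratic part is a symmetric matrix $T$ with $\Tr T=V_X$. Hence $\Var(R\mid X)\ge2\|T\|_\Fr^2\ge2V_X^2/(nd)$. Taking expectations gives $\Var(R)\ge cd/n$. \qed

\section{Proof of Theorem~\ref{thm:spec}}\label{app:spec}

\begin{lemma}\label{lem:comp}
Let primes denote a second model satisfying Assumption~\ref{as} with the same $n,p,d,\lambda,\Sigma,B$. Suppose that
\[
\tfrac1n\|(\cS-\cS')(T)\|_*\le\eta\ \text{ for }T\in\{Q',P'\},\qquad \|(\Psi-\Psi')(T)\|\le\eta\ \text{ for }T\in\{K',J'\}.
\]
Then $\|\bar B-\bar B'\|\le C\eta$ and $|\sR-\sR'|\le Cd\eta$.
\end{lemma}

\begin{proof}
Put $K''=(\mu I+\cS(Q'))^{-1}$, which is bounded by \eqref{eq:flatS}. The resolvent identity gives $\frac1n\|K''-K'\|_*\le C\eta$, and hence $\|\Psi(K'')-\Psi'(K')\|\le C\eta$. So $\diag(K'',Q')$ solves the equation of the first model with error $C\eta$. By Lemma~\ref{lem:fp}(b), $\|K-K''\|+\|Q-Q'\|\le C\eta$.

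Next put $J''=K\cS(P')K$. Then $\frac1n\|J''-J'\|_*\le C\eta$, so $\|\Psi(J'')-\Psi'(J')\|\le C\eta$. It follows that $\|P'-Q(\Sigma+\cS^*(J''))Q\|\le C\eta$. By Lemma~\ref{lem:fp}(c), applied to $\diag(J'',P')-\Lambda$, we get $\|J-J''\|\le C\eta$.

Thus $Q$, $\Psi(K)$ and $\Psi(J)$ are within $C\eta$ of their primed versions in operator norm. The claims follow from \eqref{eq:Psi}, where $\sR$ is the trace of a $d\times d$ matrix.
\end{proof}

\paragraph{Part (a).}
Take as second model the Gaussian array with block circulant covariance
\[
\Gamma'_{st}=\sum_{m\in\mathbb Z}\Gamma(t-s+mn)=\langle f(\omega)e^{i\omega(t-s)}\rangle .
\]
This covariance is unitarily equivalent to the direct sum of the matrices $f(2\pi l/n)$. So Assumption~\ref{as} holds after enlarging $M$.

For real symmetric $T$, we have $\cS'(T)_{st}=\langle\frac1n\Tr[Tf_{xx}]\,e^{i\omega(s-t)}\rangle$. That is, $\cS'(T)$ is circulant with the real even symbol $\frac1n\Tr[Tf_{xx}]$. Hence $K'$ and $J'$ are circulant. A circulant matrix $T$ with symbol $k$ has $\Psi'(T)=\langle kf\rangle$. So \eqref{eq:spec} is exactly Definition~\ref{def:fp} for this model. It has a unique solution, and $\bar B'=\bar B^\circ$, $\sR'=\sR^\circ$.

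For each lag $h$, at most $|h|$ indices $s\in[0,n)$ have $s+h\notin[0,n)$. Therefore
\[
\sum_{s,t}\|\Gamma_{st}-\Gamma'_{st}\|\le M\sum_{s,t\ge0}\rho^{s+t}+M\sum_h|h|\rho^{|h|}\le C .
\]
The nuclear norm of a matrix is at most the sum of the absolute values of its entries. This gives $\|(\cS-\cS')(T)\|_*\le C\|T\|$. Also $\|(\Psi-\Psi')(T)\|\le C\|T\|/n$. Lemma~\ref{lem:comp} applies with $\eta=C/n$.

\paragraph{Part (b).}
Take as second model $n$ independent rows with the stationary law. Then $\cS'(T)=\frac1n\Tr(T\Sigma_x)I$, so $K'=kI$ and $J'=jI$ for scalars $k,j$. We have
\[
\|(\Psi-\Psi')(I)\|\le\frac1n\sum_t\|\Gamma_{tt}-\Gamma(0)\|\le \frac Cn .
\]
In both models $\cS(T)=\frac1n(\Tr T)I+\frac1n\E[ZWTW^TZ^T]$, where $Z$ is the matrix of hidden states. The second term has operator norm at most $C\|WTW^T\|_*/n\le C\|T\|d/n$. So Lemma~\ref{lem:comp} applies with $\eta=Cd/n$.

It remains to compute $\sR'$. Put $\kappa=\nu/k$. Then $kQ'=(\Sigma_x+\kappa I)^{-1}$ and $1=\mu k+\frac1n\Tr[\Sigma_x(\Sigma_x+\kappa I)^{-1}]$, which agrees with the definition of $\kappa$ in the text. Also $\bar B'=(\Sigma_x+\kappa I)^{-1}\Sigma_xB$, and \eqref{eq:JP} becomes $j=\tau(1+j)$. Hence
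\[
\sR'=(1+j)\|\bar B'-B\|_{\Sigma_x}^2+j\Tr\Sigma_\epsilon=\sR_{\rm iid}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:next}}\label{app:next}

By the limiting argument of Appendix~\ref{app:limit}, we may assume $\lambda>0$. We treat one output coordinate, with the notation of Appendix~\ref{app:mean}. Thus $y_n$ and $\check y$ are scalars, and $\zeta$ also generates the test pair.

The $t$th entry of $\frac1n\E[XQx_n^T]$ is $O(\|\Gamma_{tn}\|)$, so $\|\alpha\|\le C$. By the Schur test, the covariance of all $n+1$ rows is at most $MI$. Hence $(\check x,\check y)$ has bounded covariance. Let $\chi=(0,\check x)\in\R^{1\times N}$. The family $(\chi_a/\sqrt n)$ is flat.

\paragraph{A divergence identity.}
Put $F_a=\check y_a-\check x_a\hat\beta$. Then $\partial_bF_a=-\chi_aGh_b$ and $\sum_aF_a^2\le C\|\tilde w\|^2$. The lower block of $h_a$ is $X_a^Tr/\sqrt n$. By the definition of $\alpha$, we have $\frac1n\E[XQ\check x^T]=K^{-1}\alpha-\cS(Q)\alpha=\mu\alpha$. Hence
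\[
\sum_a\chi_a\Pi h_a=\sqrt n\,\mu\,\alpha^Tr=\alpha^T(y-X\hat\beta).
\]
Let $\Delta'=\sum_a\chi_a(G-\Pi)E_a$ and $\epsilon=\Delta'\tilde w$. Then
\begin{equation}\label{eq:key2}
\delta(F)=\check y-\check x\hat\beta+\sum_a\chi_aGh_a=y_n-x_n\hat\beta+\epsilon .
\end{equation}
Since $\Delta'$ has a single row, Lemma~\ref{lem:res} gives $\|\Delta'\|_{L^4}\le\sqrt n\cdot C/n$. So $\E\epsilon^2\le C/n$.

\paragraph{An auxiliary bound.}
We claim that $\Omega=\sum_ah_a\chi_a$ satisfies $\|\Omega\|_{L^4}\le C/\sqrt n$. Write $\Omega=\E[e\chi]-\mathcal T(w)$, where $\mathcal T(u)=\sum_aH_au\chi_a$.

With the convention $\alpha_n=-1$, row $t$ of the upper block of $\E[e\chi]$ has norm at most $Cn^{-1/2}\sum_{s=0}^n\|\Gamma_{ts}\||\alpha_s|$, and the lower block vanishes. The Schur test gives $\|\E[e\chi]\|_\Fr\le C/\sqrt n$.

By \eqref{eq:flat}, the squared Hilbert--Schmidt norm of the linear map $\mathcal T$ is
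\[
\sum_l\Big\|\sum_a(\chi_a)_lH_a\Big\|_\Fr^2\le\frac Cn\Tr\check\Sigma\le C .
\]
Also by \eqref{eq:flat}, the Jacobian of $w$, whose columns are $GE_b\tilde w$, has operator norm at most $C\|G\|\|\tilde w\|/\sqrt n$. Thus $\sum_b\|\mathcal T(\partial_bw)\|_\Fr^2\le C\|G\|^2\|\tilde w\|^2/n$. The claim follows from \eqref{eq:G1} and \eqref{eq:Ew}.

\paragraph{The second moment.}
Put $H_F=\sum_bF_bH_b$, so that $\|H_F\|_\Fr\le C\|\tilde w\|/\sqrt n$. By \eqref{eq:G2} and the bounds above,
\begin{align*}
\E[\delta(F)\epsilon]&=\E\Big[\Delta'\sum_bF_b\,\partial_b\tilde w\Big]-\E\Tr(GH_FG\Omega)=O(1/n),\\
\E[\delta(F)^2]&=\E\sum_aF_a^2+\E\Tr(G\Omega G\Omega)=\E\sum_aF_a^2+O(1/n).
\end{align*}
By \eqref{eq:key2}, it follows that $\E(y_n-x_n\hat\beta)^2=\E\sum_aF_a^2+O(1/n)$. Expanding $F_a$ around $\bar\beta$ and using \eqref{eq:Ew} gives
\[
\E\sum_aF_a^2=\E(\check y-\check x\bar\beta)^2+\E\|\hat\beta-\bar\beta\|_{\check\Sigma}^2+O(1/n).
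\]
Apply \eqref{eq:second} with $\check\Sigma$ in place of $\Sigma$, and sum over the $d$ coordinates. \qed

\section{Computations for Section~\ref{sec:ex}}\label{app:ex}

Let $\phi_a(\omega)=(1-a^2)/|1-ae^{i\omega}|^2=\sum_ha^{|h|}e^{-ih\omega}$ be the spectral density of a coordinate of $z_t$. It is bounded above and below, so both examples satisfy Assumptions~\ref{as} and~\ref{as2}. All blocks of $f$, and the matrices $\Sigma,B,Q^\circ,P^\circ,\bar B^\circ$, are multiples of the identity, and we identify them with scalars. The functions averaged below have bounded derivatives, so $\langle\cdot\rangle$ equals the normalized integral up to $O(1/n)$. By \eqref{eq:mean} and Theorem~\ref{thm:spec}(a), it suffices to compute $\bar B^\circ$ and $\sR^\circ$.

\paragraph{The case $\gamma>1$.}
Here \eqref{eq:spec} gives
\[
Q^\circ=1-\frac1\gamma,\qquad k=\frac1{(\gamma-1)f_{xx}},\qquad P^\circ=\Sigma Q^\circ,\qquad j=\Sigma k .
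\]
With $m=\langle f_{xy}/f_{xx}\rangle$ and $\ell=\langle f_{yy}/f_{xx}\rangle$, we get $\bar B^\circ=m/\gamma$ and
\[
\frac{\sR^\circ}{d}=\Sigma\Big[\Big(\frac m\gamma-B\Big)^2+\frac{\ell-2m^2/\gamma+m^2/\gamma^2}{\gamma-1}\Big]
=\Sigma\Big[B^2-\frac{2Bm}\gamma+\frac{\ell-m^2/\gamma}{\gamma-1}\Big].
\]

In the first example, $f_{xx}=1+\phi_a$, $f_{xy}=a\phi_a$, $f_{yy}=a^2\phi_a+\sigma_\xi^2$, $\Sigma=2$ and $B=a/2$. The function $\phi_a/(1+\phi_a)=(1-a^2)/(2-2a\cos\omega)$ has mean $\theta$. Thus $m=a\theta$ and $\ell=a^2\theta+\sigma_\xi^2(1-\theta)$ up to $O(1/n)$, which gives \eqref{eq:ex1}. Independent rows correspond to replacing $\phi_a$ by $1$, that is, to $\theta=1/2$.

In the second example, $f_{xx}=f_{yy}=\phi_a$ and $f_{xy}=e^{i\omega}\phi_a$. So $m=0$ and $\ell=1$, which gives the first two formulas in \eqref{eq:ex3}. For the third, $Q$ is scalar, $K^{-1}=\gamma Q\,(a^{|s-t|})_{s,t}$ and $\frac1n\E[XQx_n^T]=\gamma Q\,(a^{n-t})_t$. Hence $\alpha=(0,\dots,0,a)^T$. It follows that $(\check x,\check y)=(\varepsilon_n,\varepsilon_{n+1})$ and $\check J=(1-a^2)J$. Since $\frac1n\E\|Y-X\bar B\|_J^2=\sR-\|\bar B-B\|_\Sigma^2=d/(\gamma-1)+O(d/n)$, Theorem~\ref{thm:next} gives the result.

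\paragraph{The second example with $\gamma<1$.}
Put $s=\gamma Q^\circ$ and $\psi=1-k=s\phi_a/(1+s\phi_a)$. System \eqref{eq:spec} gives
\[
\langle\psi\rangle=\gamma,\qquad \bar B^\circ=\frac{\langle\psi e^{i\omega}\rangle}\gamma,\qquad j\phi_a=\frac{\psi^2}{\gamma-\langle\psi^2\rangle}.
\]
The denominator equals $\langle\psi(1-\psi)\rangle$, which is at least $c$ because $c\le s\le C$. Define $b'\in(0,a)$ by $a(b'+1/b')=1+a^2+s(1-a^2)$. Then
\[
\psi=\Upsilon(b')\,\phi_{b'},\qquad \Upsilon(t)=\frac{(a-t)(1-at)}{a(1-t^2)},\qquad \frac{d\Upsilon}{dt}=\frac{4at-(1+a^2)(1+t^2)}{a(1-t^2)^2}\le-c\quad\text{on }[0,a].
\]
The function $\Upsilon$ decreases from $1$ to $0$ on $[0,a]$, so $b$ is well defined. Since $\Upsilon(b')=\gamma+O(1/n)$, we have $b'=b+O(1/n)$. The functions $\phi_be^{i\omega}$, $\phi_b^2$ and $\phi_b^2|e^{i\omega}-b|^2$ have means $b$, $(1+b^2)/(1-b^2)$ and $1-b^2$. Substituting into $\sR^\circ/d=(a-\bar B^\circ)^2+\langle j\phi_a|e^{i\omega}-\bar B^\circ|^2\rangle$ gives \eqref{eq:ex2}. \qed

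\end{document}
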